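# Limits of Local Opacity Verification for Distributed Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all shared events of a distributed discrete event system are observable, then the opacity of any group of its components, with respect to the projected secret, implies the opacity of the whole system. We determine how large a group must be allowed for the converse to hold. Suppose that each component has at most $q\ge2$ states and that at most $s$ global states are secret. For both current-state and initial-state opacity, the answer is exactly $s$ without shared events, and $s\cdot2^{\Theta(q^{1/4}2^{q/2})}$ with one shared event. With a fixed number $a\ge2$ of shared events, it is $s\cdot 2^{\Theta(4^q/\sqrt q)}$ for nondeterministic components; for deterministic ones, we determine the exponent up to a factor $O(\sqrt q)$. These results allow any number of private events. For deterministic components with a fixed number $e\geq4$ of events each, the last bound becomes $s\cdot2^{\Theta(q\log q)}$.

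## I. Introduction

A system is *opaque* if an intruder who watches it can never be certain of its secret [1]. For discrete event systems (DESs), two basic forms of this property are current-state opacity (CSO) and initial-state opacity (ISO) [2]. A recent overview is given in [3].

Opacity is expensive to verify when a DES is a parallel composition of local DESs. Masopust and Yin [4] showed that the problem is EXPSPACE-complete, and PSPACE-complete when all shared events are observable. Practical methods therefore abstract the components [5], [6], or compose them incrementally [7].

Pruekprasert and Cai [8] proposed *local opacity verification* for an arbitrary set of secret global states. Assuming that shared events are observable, they proved that the global DES is opaque whenever one local DES is opaque with respect to the projected secret. They also gave two-component examples in which the converse fails. Since a composition of local DESs is again a DES, their test can be strengthened by applying it to pairs, to triples, and so on.

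This work asks at which group size the strengthened test becomes complete. Let each local DES have at most $q\ge2$ states, and let there be at most $s$ secret states and $a$ shared events, all observable. The required size is then bounded independently of the number of components. We obtain the following values for both CSO and ISO.

| Shared events | Local DESs | Required group size | Theorems |
|---|---|---|---|
| $a=0$ | deterministic or not | exactly $s$ | 1 |
| $a=1$ | deterministic or not | $s\cdot 2^{\Theta(q^{1/4}2^{q/2})}$ | 3, 4 |
| fixed $a\ge2$ | nondeterministic | $s\cdot2^{\Theta(4^q/\sqrt q)}$ | 2, 5 |
| fixed $a\ge2$ | deterministic | between $s\cdot2^{\Omega(4^q/q)}$ and $s\cdot2^{O(4^q/\sqrt q)}$ | 2, 5 |
| fixed $a\ge2$ | deterministic, at most $e$ events each (fixed $e\ge4$) | $s\cdot2^{\Theta(q\log q)}$ | 6 |

For example, with one secret state and no shared events, the test of [8] is already complete. A single shared event, such as a public clock tick, raises the required group size from one to doubly exponential in $q$.

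We know of no earlier bounds on this quantity beyond the examples in [8]. The lower bounds in [4], [9] concern the space and time of verification. Kupferman and Mosheiff [10] study a related but different quantity: the number of smaller automata whose intersection is a given language.

Our proofs use several earlier ideas. Theorem 1 extends the forest argument of Bondy [11]. Theorems 2 and 3 rely on bounds for union-closed [12] and union-free [13] set families. The cycles of prime length in Theorem 4 are a standard device for unary automata [14], [15].

Section II describes the model, and Section III states the problem. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

## II. Distributed Discrete Event Systems

### A. Local and Global Systems

Let $[n]=\{1,\dots,n\}$. For $i\in[n]$, a local DES $G_i=(X_i,\Sigma_i,\delta_i,X_{\mathrm{in},i})$ has finite sets of states and events, a transition relation $\delta_i\subseteq X_i\times\Sigma_i\times X_i$, and a nonempty set of initial states. It is *deterministic* if $\delta_i$ is a partial function on $X_i\times\Sigma_i$. This is the model of [8], and it still allows several initial states. A *run* is a path that starts in an initial state.

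For nonempty $I\subseteq[n]$, let $G_I=\;\parallel_{i\in I}G_i$ be the usual parallel composition. Its states and initial states are tuples of local ones. An event is executed jointly by all members of $I$ that have it in their event sets, and the other members do not move. The global DES is $\mathcal G=G_{[n]}$. For a global state $x$ and a set $\mathcal S$ of global states, $x[i]$, $x[I]$ and $\mathcal S[I]$ denote projections.

An event is *shared* if it belongs to at least two of $\Sigma_1,\dots,\Sigma_n$, and *private* otherwise. Let $\Gamma$ be the set of shared events and $\Sigma_{obs}$ the set of observable events. We write $\pi_i$ and $\pi_\Gamma$ for the natural projections of event sequences onto $\Sigma_i$ and $\Gamma$. As in [8], the following holds throughout.

**Assumption 1.** $\Gamma\subseteq\Sigma_{obs}$.

### B. Observations and Estimates

The *observation* of a run is its sequence of observable events. For a sequence $w$ of observable events, the *current-state estimate* is the set of last states of the runs with observation $w$. The *initial-state estimate* is the set of their first states. The word *estimate* refers to the former for CSO and to the latter for ISO. Every statement below holds under both readings.

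For $u\in\Gamma^*$, let $\mathcal E_i(u)$ be the family of nonempty estimates of $G_i$ for observations $w$ with $\pi_\Gamma(w)=\pi_i(u)$. The next lemma is essentially known [4], [8].

**Lemma 1.** The nonempty estimates of $G_I$ are exactly the products $\prod_{i\in I}E_i$ such that, for some $u\in\Gamma^*$, we have $E_i\in\mathcal E_i(u)$ for all $i\in I$.

*Proof.* A run of $G_I$ with observation $w$ projects to local runs with observations $\pi_i(w)$. Any such local runs can be merged into a run with observation $w$, because their unobservable events are private. So the estimate for $w$ is the product of the local estimates for the $\pi_i(w)$, and we may take $u=\pi_\Gamma(w)$.

Conversely, let $w_i$ be local observations with $\pi_\Gamma(w_i)=\pi_i(u)$. Delete from $u$ the events that do not belong to $G_I$, and insert the private events of each $w_i$ in their places. The resulting sequence $w$ satisfies $\pi_i(w)=w_i$ for all $i\in I$. ∎

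## III. Problem Formulation

### A. Opacity and Certificates

**Definition 1 (CSO, ISO).** A DES is *opaque* w.r.t. a set $S$ of secret states if none of its nonempty estimates is contained in $S$. For ISO, $S$ consists of initial states.

**Definition 2 (Certificate).** Given a set $\mathcal S$ of secret global states, a nonempty set $I\subseteq[n]$ is a *certificate* if $G_I$ is opaque w.r.t. $\mathcal S[I]$.

We call a product as in Lemma 1 a *revealing box* for $I$ if it is contained in $\mathcal S[I]$. Thus $I$ is a certificate exactly when it has no revealing box.

A revealing box for $J$ projects to a revealing box for every nonempty $I\subseteq J$. Hence every superset of a certificate is a certificate, and $\mathcal G$ is opaque if and only if a certificate exists. Theorems 1 and 3 of [8] concern certificates of size one.

### B. Certificate Size Problem

**Definition 3.** For $s\ge1$, consider all opaque global DESs with at most $a$ shared events, at most $q$ states per local DES, and at most $s$ secret states. Let $h_a(q,s)$ be the least $k$ such that each of them has a certificate of size at most $k$. Define $h_a^{\det}(q,s)$ in the same way for deterministic local DESs.

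Neither $n$ nor the number of private events is restricted. Clearly $h_a^{\det}\le h_a$. Asymptotic notation refers to $q\to\infty$, with constants independent of $s$. We put
$$W_q=\binom q{\lfloor q/2\rfloor}=\Theta(2^q/\sqrt q).$$

## IV. Upper Bounds on Certificate Size

### A. No Shared Events

If $\Gamma=\emptyset$, each local DES has a single family $\mathcal E_i=\mathcal E_i(\varepsilon)$ of estimates. The set $\mathcal S$ may contain many more than $s$ products, all of which a certificate must rule out. Nevertheless, $s$ components suffice.

**Theorem 1.** $h_0(q,s)=h_0^{\det}(q,s)=s$ for all $q\ge2$.

*Proof.* For the upper bound, pass to a minimal certificate and project the secret onto it. We may then assume that $[n]$ is the only certificate and that $n\geq2$. We show $n\le|\mathcal S|$.

For each $i$, choose a revealing box $B_i$ for $[n]\setminus\{i\}$ whose sides are inclusion-minimal in their families. Call $y\in X_j$ *exposed* if $\{y\}\in\mathcal E_j$. A minimal estimate either consists of one exposed state, or has at least two states, none of them exposed. The *pattern* of a tuple is obtained by replacing every entry that is not exposed by $*$. All points of $B_i$ therefore have the same pattern.

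Let $V$ be the set of patterns of secret states. For each $i$, consider the secret states that project into $B_i$. Their patterns agree outside coordinate $i$, and there are two cases.

- *Case 1: two different patterns occur.* Join two such patterns by an edge labeled $i$.
- *Case 2: only one pattern $z_i$ occurs.* Then $z_i[i]=*$, since otherwise $B_i\times\{z_i[i]\}$ would be a revealing box for $[n]$.

An edge labeled $i$ changes coordinate $i$ only, and no label is used twice. Hence the resulting graph on $V$ is a forest.

Take one of its trees $T$, with $t$ vertices. Let $J$ be the set of indices $i$ in Case 2 with $z_i\in T$. This tree accounts for $t-1+|J|$ indices. It suffices to find that many secret states with patterns in $T$, because summing over the trees then gives $n\le|\mathcal S|$.

This is clear if $J=\emptyset$, so fix $i\in J$. For each $j\in J$, no edge is labeled $j$. Coordinate $j$ is therefore constant on $T$, and it equals $*$. Thus $B_i$ has a side of size at least two in every coordinate of $J\setminus\{i\}$. So at least $2^{|J|-1}\ge|J|$ secret states have pattern $z_i$. Each of the other $t-1$ vertices contributes at least one more secret state, as required.

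For the lower bound, take $s$ local DESs with states $0$ and $1$, both initial. Each has one private observable event, which labels a self-loop at $0$. Then $\mathcal E_i=\{\{0\},\{0,1\}\}$. Let $\mathcal S$ consist of the $s$ unit vectors.

Every nonempty global estimate contains the zero vector, so $\mathcal G$ is opaque. For a nonempty proper subset $I$, the zero vector belongs to $\mathcal S[I]$ and forms an estimate by itself. So $[s]$ is the only certificate. ∎

### B. Leak Languages

For $y\in X_i$, the *leak language*
$$L_i(y)=\{u\in\Gamma^*\mid \{y\}\in\mathcal E_i(u)\}$$
consists of the shared sequences along which $G_i$ can reveal the state $y$. The next lemma reduces an arbitrary secret to these languages.

**Lemma 2.** Let $\mathcal B$ be a collection of $b$ subsets of $\Gamma^*$ such that the complement of every $L_i(y)$ is a union of members of $\mathcal B$. If $\mathcal G$ is opaque and $|\mathcal S|\le s$, then there is a certificate of size at most $s(b+2)$.

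*Proof.* Any set of at most $s$ tuples is separated by at most $s-1$ coordinates: add coordinates one at a time, each increasing the number of distinct projections. Choose such a set $I_0$ for $\mathcal S$. Put $O=[n]\setminus I_0$, and choose such a set $I_1\subseteq O$ for $\mathcal S[O]$.

For each $x\in\mathcal S$ and $B\in\mathcal B$, select one $i\in O$ with $B\cap L_i(x[i])=\emptyset$, if one exists. The set $J_x$ of indices selected for $x$ satisfies
$$\bigcap_{i\in J_x}L_i(x[i])=\bigcap_{i\in O}L_i(x[i]).\tag{1}$$
Indeed, a word outside some $L_i(x[i])$ with $i\in O$ lies in a set $B$ disjoint from that language. The index selected for $B$ then also excludes the word.

Let $I=I_0\cup I_1\cup\bigcup_xJ_x$, adding an arbitrary index if this set is empty. Then $|I|\le s(b+2)$. Suppose that $I$ has a revealing box $\prod_{i\in I}E_i$, with $E_i\in\mathcal E_i(u)$.

Since $I_0$ separates $\mathcal S$, each point of the box has a unique preimage in $\mathcal S$, and $E_i$ is a singleton for all $i\in I\cap O$. The preimages therefore agree on $I_1$, and hence on $O$. If $x$ is one of them, they form the set
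$$\prod_{i\in I_0}E_i\times\prod_{i\in O}\{x[i]\}.$$
We have $u\in L_i(x[i])$ for all $i\in J_x$, and so for all $i\in O$ by (1). The displayed set is thus a revealing box for $[n]$, a contradiction. ∎

To treat CSO and ISO together, we use the standard reversal construction [2]. We write $PR$ for the image of a set $P$ under a relation $R$, and we compose relations from left to right.

**Lemma 3.** There are sets $P_{\mathrm{in}},Z\subseteq X_i$, and a relation $R_\sigma$ on $X_i$ for each $\sigma\in\Gamma\cup(\Sigma_i\cap\Sigma_{obs})$, such that $L_i(y)$ (for CSO) or its reversal (for ISO) equals
$$\{\pi_\Gamma(w)\mid P_{\mathrm{in}}R_w\cap Z=\{y\}\}.\tag{2}$$
Here $R_w$ is the product of the relations along $w$.

*Proof.* Let $U$ be reachability by unobservable events, and let $\delta_\sigma$ be the transition relation of $\sigma$.

- For CSO, take $P_{\mathrm{in}}=X_{\mathrm{in},i}U$, $R_\sigma=\delta_\sigma U$ and $Z=X_i$.
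- For ISO, take $P_{\mathrm{in}}=X_i$, $R_\sigma=(U\delta_\sigma)^{-1}$ and $Z=X_{\mathrm{in},i}$.

For $\sigma\in\Gamma\setminus\Sigma_i$, take the identity. Then $P_{\mathrm{in}}R_w\cap Z$ is the estimate for $\pi_i(w)$, or for its reversal, respectively. ∎

Reversing all languages does not affect the hypothesis of Lemma 2. We may therefore work with (2), and pad the state set to $[q]$.

### C. Several Shared Events

The maps $P\mapsto PR_w$ preserve unions, and this limits the number of leak languages. We use the following result of Burosch et al. [12], stated there for closure operations.

**Fact 1.** The number of union-closed families of subsets of $[q]$ is $2^{O(W_q)}$.

**Theorem 2.** $h_a(q,s)\le s\cdot2^{O(4^q/\sqrt q+aq^2)}$.

*Proof.* Consider a language of the form (2). For $P\subseteq[q]$, let $\mathcal U(P)$ be the closure under unions of the sets $PR_v$, where $v$ ranges over the sequences of private observable events, including $\varepsilon$.

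Form an automaton whose states are the subsets of $[q]$. It starts in $P_{\mathrm{in}}$ and accepts in $P$ if $P\cap Z=\{y\}$. From $P$, it moves on $\gamma\in\Gamma$ to $PR_\gamma$, and on $\varepsilon$ to any member of $\mathcal U(P)$.

This automaton accepts every word of (2). Conversely, by induction on the number of moves, every state reached on $u$ is a union of sets $P_{\mathrm{in}}R_w$ with $\pi_\Gamma(w)=u$. If such a union meets $Z$ in exactly $\{y\}$, then so does one of its terms. Hence the automaton accepts exactly (2).

The language is thus determined by $P_{\mathrm{in}}$, $Z$, $y$, the relations $R_\gamma$, and $2^q$ union-closed families. By Fact 1, there are at most
$$q\,4^q\cdot2^{aq^2}\cdot2^{O(2^qW_q)}$$
such languages. Apply Lemma 2 with $\mathcal B$ consisting of their complements. ∎

### D. One Shared Event

With one shared event, a leak language is an eventually periodic set of integers. We bound its period on each residue class of a fixed modulus. The main step is to show that the cycles responsible for this period can be chosen to form a union-free family. We use Chebyshev's estimates for primes and two further facts.

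**Fact 2** (Kleitman [13])**.** If no member of a family of subsets of $[q]$ is the union of two other members, then the family has $O(W_q)$ members.

**Fact 3** (Schwarz [16])**.** Let $T$ be a relation on $N$ points, and let $\lambda=\operatorname{lcm}(1,\dots,N)$. Then $T^{k+\lambda}=T^k$ for all $k\ge N^2$.

**Theorem 3.** $h_1(q,s)\le s\cdot2^{O(q^{1/4}2^{q/2})}$.

*Proof.* Let $\Gamma=\{\gamma\}$, $q\ge4$ and $N=2^q$. Identify a language $L$ of the form (2) with a set of nonnegative integers.

Call a prime *large* if it exceeds $\sqrt N$, and put
$$D=\prod_{p\le\sqrt N,\ p\text{ prime}}p^{\lfloor\log_pN\rfloor}.$$
This product has $O(\sqrt N/q)$ factors, each at most $2^q$, so $D=2^{O(2^{q/2})}$. Every positive integer $c\le N$ either divides $D$ or divides $Dp$ for a large prime $p\le N$.

Fix $0\le t<D$, and let $K=\{k\ge0\mid t+kD\in L\}$. We will find an integer $M\geq 1$ such that
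$$M=2^{O(q^{1/4}2^{q/2})},\qquad k\in K\iff k+M\in K\quad\text{for all }k\ge N^2.\tag{3}$$

Consider the digraph on the subsets of $[q]$ that has an edge $P\to PR_w$ whenever $w$ contains $\gamma$ exactly $D$ times. Call $P$ *final* if $PR_v\cap Z=\{y\}$ for some $v$ containing $\gamma$ exactly $t$ times. An *accepting walk* leads from $P_{\mathrm{in}}$ to a final vertex, and $K$ is the set of lengths of accepting walks.

By Fact 3, $K$ has period $\lambda=\operatorname{lcm}(1,\dots,N)$ from $N^2$ on. If $K$ is cofinite, then $M=1$ satisfies (3). Assume that it is not. Then the following hold.

(a) No accepting walk visits two vertices, equal or not, that lie on closed walks of coprime positive lengths. Otherwise, inserting these closed walks would make $K$ cofinite.

(b) If $P\cup P'$ can reach a final vertex, then $P$ or $P'$ can. Indeed, if $(P\cup P')R_w\cap Z=\{y\}$, then the same equation holds for $P$ or for $P'$.

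*Step 1: assigning primes to vertices.* Call $P$ *recurrent* if it lies on an accepting walk and on a closed walk of positive length. For such a $P$, choose $w$ with $PR_w=P$ and with the least positive number $c$ of occurrences of $\gamma$. Cut $w$ into $c$ pieces, each containing one $\gamma$. By minimality, the sets at the starts of the pieces are distinct, so $c\le N$.

Repeating $w$ gives a closed walk through $P$ whose length is $1$ or a large prime $p\leq N$. By (a), the length is not $1$, and every closed walk through $P$ has length divisible by $p$. We call $p$ *the prime of $P$*. Let $\Pi$ be the set of primes of recurrent vertices.

*Step 2: a union-free family.* For each $p\in\Pi$, choose a recurrent vertex of least cardinality among those with prime $p$. Choose also a closed walk of length $p$ through it. All vertices of this walk have prime $p$, and so they are distinct. Together, the chosen walks contain a family $\mathcal F$ of $\sum_{p\in\Pi}p$ sets. We claim that Fact 2 applies to $\mathcal F$.

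Fix $p\in\Pi$. Write its walk as $P_0,P_1,\dots,P_p=P_0$, starting at the chosen vertex. Let $T_j$ be the relation $R_w$ of the $j$th edge, so that $P_j=P_{j-1}T_j$. Put $T=T_1\cdots T_p$ and $\kappa=(q!)^2$. By Fact 3 on $q$ points, $T^\kappa$ is idempotent. Since $q\le\sqrt N$, no large prime divides $\kappa$.

Suppose that $P_j=Q\cup Q'$, where $0\le j<p$ and $Q,Q'\in\mathcal F\setminus\{P_j\}$. With $V=T_{j+1}\cdots T_pT^\kappa$, we have
$$QV\cup Q'V=P_0 .$$
By (b), we may assume that $QV$ can reach a final vertex. The set $QV$ is also reachable from $P_{\mathrm{in}}$ through $Q$, and it is fixed by $T^\kappa$. So it is recurrent. Its prime divides $p\kappa$ and therefore equals $p$. By the minimality of $|P_0|$, we get $QV=P_0$.

Hence a walk of length $p-j+p\kappa$ leads from $Q$ to $P_0$. If the prime of $Q$ is not $p$, this contradicts (a). Otherwise $Q=P_{j'}$ with $0\le j'<p$ and $j'\ne j$. Then $P_0$ lies on a closed walk of length $j'-j+p+p\kappa$, which is not divisible by $p$. This contradiction proves the claim.

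*Step 3: bounding the period.* By Fact 2, $\sum_{p\in\Pi}p=O(W_q)$. Any $r$ distinct primes have sum $\Omega(r^2\log r)$, so $|\Pi|=O(\sqrt{W_q/q})$. Therefore
$$M=\prod_{p\in\Pi}p\le2^{q|\Pi|}=2^{O(\sqrt{qW_q})}=2^{O(q^{1/4}2^{q/2})}.$$
An accepting walk of length $k\ge N^2$ visits a recurrent vertex, so $k\in K$ implies $k+M\in K$. Conversely, if $k\ge N^2$ and $k+M\in K$, then iterating this implication gives $k+\lambda M\in K$, and hence $k\in K$. This proves (3).

*Step 4: applying Lemma 2.* Let $M_{\max}$ be the bound in (3), which depends only on $q$. Let $\mathcal B$ consist of the singletons below $DN^2$ and the sets
$$\{r\ge DN^2\mid r\equiv c\pmod{DM}\},\qquad 1\le M\le M_{\max},\quad 0\le c<DM .$$
By (3), applied to every $t$, the complement of $L$ is a union of members of $\mathcal B$. Since $|\mathcal B|\le DN^2+DM_{\max}^2$, Lemma 2 gives the theorem. ∎

## V. Lower Bounds on Certificate Size

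We now construct opaque systems in which no component can be left out. Call a finite family of languages over $\Gamma$ *critical* if its intersection is empty but becomes nonempty when any one member is removed.

### A. From Languages to Local Systems

**Definition 4 (Checker).** A *checker* is a DES over $\Gamma$ and some private events, together with a set of *harmless* states. Consider the sequences $w$ of its observable events whose current-state estimate contains only harmless states, where the estimate may be empty. The *language* of the checker is the set of their projections $\pi_\Gamma(w)$.

**Lemma 4.** Suppose that the languages of $H$ checkers, each with at most $q-3$ states, form a critical family. Then, for every $s\geq1$, there is an opaque system of $sH$ local DESs, with $s$ secret states and shared events in $\Gamma$, whose only certificate consists of all its components. Each local DES has at most $q$ states and two more events than its checker. It is deterministic if its checker is.

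*Proof.* Let $K_k$ be the language of checker $k$. Extend this checker by initial states $\mathit{run}$ and $\mathit{idle}$, a state $\mathit{end}$, and private observable events $\mathit{stop}$ and $\mathit{park}$. Add exactly the following transitions:

- self-loops at $\mathit{run}$ for all observable events of the checker;
- a $\mathit{stop}$ transition from $\mathit{run}$ to $\mathit{end}$;
- a $\mathit{stop}$ self-loop at every checker state that is not harmless;
- self-loops at $\mathit{idle}$ for all events of $\Gamma\cup\{\mathit{park}\}$.

Let $z=\mathit{end}$ for CSO and $z=\mathit{run}$ for ISO. Let $w$ be a sequence of observable events of the checker. The estimate for $w\,\mathit{stop}$ is $\{z\}$ exactly when the checker's current-state estimate for $w$ contains only harmless states.

For CSO, no other observation has estimate $\{z\}$. For ISO, the only other candidates are the sequences $w$ themselves, and if $w$ has estimate $\{z\}$, then so does $w\,\mathit{stop}$. In both cases, the leak language of $z$ is $K_k$. The leak language of $\mathit{idle}$ is $\Gamma^*$, as the observations $\mathit{park}\;u$ show.

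For every $(t,k)\in[s]\times[H]$, take a copy of extended checker $k$ with fresh private events. The secret state $x_t$ has entry $z$ in the coordinates $(t,1),\dots,(t,H)$, and $\mathit{idle}$ elsewhere.

Two secret states differ in at least two coordinates, so a revealing box for the whole system would be a singleton $\{x_t\}$. This would require a word in all the $K_k$. Hence the system is opaque.

If a nonempty set $I$ omits $(t,k)$, choose $u\in\bigcap_{k'\ne k}K_{k'}$. This word shows that $\{x_t[I]\}$ is a revealing box for $I$. ∎

**Remark 1.** Theorems 2 and 4 of [8] let different parts of the secret be protected by different components. This gives nothing more when $s=1$, so our lower bounds for $s=1$ also apply to the group versions of those tests.

**Remark 2.** The number of shared events must be bounded in Definition 3. For $\gamma\in\Gamma$, consider the nonempty words that do not begin with $\gamma$. These languages form a critical family and have three-state deterministic checkers. Thus $h^{\det}_a(6,1)\ge a$.

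Private observable events allow a checker to simulate an exponentially larger automaton.

**Lemma 5.** Let a nondeterministic finite automaton over $\Gamma$ have one initial state and at most $W_m$ states. Then its language is the language of a deterministic checker with $m+|\Gamma|+3$ states.

*Proof.* Identify the states of the automaton with distinct $\lfloor m/2\rfloor$-element subsets of $[m]$, and let $P_0$ be the initial one. The checker has the states in $[m]$, a state $g_\gamma$ for each $\gamma\in\Gamma$, and states $g$, $\mathit{ok}$ and $\bot$. Its initial set is $P_0\cup\{g\}$, and only $\mathit{ok}$ is harmless. All its events are observable.

- Each $\gamma\in\Gamma$ fixes the states in $[m]$ and sends $g$ to $g_\gamma$.
- For each transition $(P,\gamma,Q)$, a private event maps $P$ bijectively onto $Q$ and sends $g_\gamma$ to $g$.
- For each accepting state $P$, a private event sends all of $P\cup\{g\}$ to $\mathit{ok}$.

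All remaining transitions lead to $\bot$. Hence estimates are never empty, and $\bot$ is never lost.

None of the chosen subsets contains another. An observation that avoids $\bot$ must therefore alternate shared events with matching transitions of the automaton, and it can end with one accepting event. It yields $\{\mathit{ok}\}$ exactly when it describes an accepting run followed by that event. ∎

### B. One Shared Event

**Theorem 4.** $h_1^{\det}(q,s)\ge s\cdot2^{\Omega(q^{1/4}2^{q/2})}$.

*Proof.* Let $m=q-7$. The primes up to $x$ have sum $O(x^2/\log x)$ and product $2^{\Omega(x)}$. We can therefore choose
$$x=\Theta\big(\sqrt{W_m\log W_m}\big)=\Theta(q^{1/4}2^{q/2})$$
so that their sum is less than $W_m$. Let $M$ be their product. The languages
$$K_c=\{\gamma^r\mid r\not\equiv c\pmod M\},\qquad0\le c<M,$$
form a critical family.

We have $r\not\equiv c\pmod M$ exactly when $r\not\equiv c\pmod p$ for some prime $p\le x$. So $K_c$ is accepted by an automaton consisting of one cycle of length $p$ for each such prime, and one new initial state. Lemmas 5 and 4 give $h_1^{\det}(q,s)\ge sM$. ∎

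### C. Two Shared Events

With two shared events, a shared sequence can list the values of many variables. We use one local DES to exclude each assignment of values.

**Lemma 6.** Let $\mathcal C\subseteq\Gamma^+$ be a finite prefix code, partitioned into classes $\mathcal C_1,\dots,\mathcal C_r$. A *transversal* consists of one codeword from each class. Consider a family made of:

1. the language $\mathcal C^*$;
2. for every two distinct codewords in the same class, a language that contains $u\in\mathcal C^*$ if and only if $u$ does not use both;
3. for every transversal $F$, a language $K_F$ that contains $u\in\mathcal C^*$ if and only if $u$ uses a codeword outside $F$.

This family has a critical subfamily with at least $\prod_j|\mathcal C_j|$ members.

*Proof.* Suppose that a word lies in all languages of the first two kinds. Then it uses only codewords of some transversal $F$, so it is not in $K_F$. Hence the whole intersection is empty.

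A concatenation of all codewords of $F$ lies in every member of the family except $K_F$. So a minimal subfamily with empty intersection contains every $K_F$. ∎

**Theorem 5.** For every $a\ge2$,
$$h_a(q,s)\ge s\cdot2^{\Omega(4^q/\sqrt q)}\qquad\text{and}\qquad h_a^{\det}(q,s)\ge s\cdot2^{\Omega(4^q/q)}.$$

*Proof.* Let $m=q-12$ and $\Gamma=\{\alpha,\beta\}$. In the nondeterministic case, let $\mathcal P$ be the set of pairs $(A,B)$ of subsets of $[m]$ with $|A|=|B|$. In the deterministic case, also require $|A|=\lfloor m/2\rfloor$. In the two cases, respectively,
$$|\mathcal P|=\binom{2m}m=\Theta(4^q/\sqrt q)\qquad\text{and}\qquad|\mathcal P|=W_m^2=\Theta(4^q/q).$$

Encode a digit $j\in\{0,1,2\}$ by $\beta^j\alpha$. The codeword of $(A,B)$ consists of the $m$ digits of the indicator vector of $A$, then the digit $2$, then the $m$ digits of the indicator vector of $B$. Each codeword ends at its $(2m+1)$st $\alpha$, so the codewords form a prefix code $\mathcal C$. Partition $\mathcal C$ into classes of size two and at most one singleton. There are $2^{\lfloor|\mathcal P|/2\rfloor}$ transversals. By Lemmas 6 and 4, it suffices to give checkers with at most $m+9$ states for the three kinds of language.

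The first two kinds have automata with polynomially many states in $m$. Such an automaton tracks the position in the current codeword and the numbers of ones in its two halves. For the second kind, it also tracks agreement with the two specified codewords, and which of them have occurred. For large $m$, Lemma 5 gives deterministic checkers with $m+5$ states.

For $K_F$, the checker stores a shift register in its estimate. Its $m+9$ states are
$$l_0,\ l_1,\ l_2,\ l_3,\ l',\quad d_1,\dots,d_{m+1},\quad \mathit{err},\ \mathit{ok},\ \bot .$$
Only $l_0$ is initial, and only $\mathit{ok}$ is harmless. A private unobservable event leads from $l_1$ to $l'$. The shared events act as follows.

| State | $\alpha$ | $\beta$ |
|---|---|---|
| $l_0$, $l_3$ | $l_0$ | $l_1$ |
| $l_1$ | $l_0$ | $l_2$ |
| $l_2$ | $l_3$ | undefined |
| $l'$ | $d_{m+1}$ | undefined |
| $d_k$, $k\ge2$ | $d_{k-1}$ | $d_k$ |
| $d_1$ | $\mathit{err}$ | undefined |
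| $\mathit{err}$, $\mathit{ok}$, $\bot$ | self-loop | self-loop |

Write $d_A=\{d_k\mid k\in A\}$. For each $(P,Q)\in\mathcal P$ whose codeword is outside $F$, there is a private observable event $\theta_{P,Q}$. It maps $d_P$ bijectively onto $d_Q$, sends $l_3$ and $\mathit{err}$ to $\mathit{ok}$, and sends all other states to $\bot$. In the nondeterministic case, it also leads from $l_3$ to every state of $d_Q$.

Consider a sequence $w$ of observable events with $\pi_\Gamma(w)\in\mathcal C^*$. Until the first private event of $w$, the estimate contains exactly one of $l_0,\dots,l_3$. Each digit shifts the register down by one place, and the digit $1$ inserts $d_{m+1}$. The state $l_3$ is present only immediately after a digit $2$. If this digit belongs to the codeword of $(A,B)$, the estimate at that moment is $\{l_3\}\cup d_A$, possibly together with $\mathit{err}$.

For its estimate to be harmless, $w$ must therefore contain some $\theta_{P,Q}$. The first such event avoids $\bot$ exactly when it occurs at a moment as above and $A\subseteq P$. The estimate then becomes $\{\mathit{ok}\}\cup d_Q$. In the nondeterministic case, this is due to the extra transitions. In the deterministic case, it holds because $|A|=|P|$ forces $A=P$.

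A second private event would send $\mathit{ok}$ to $\bot$, so only shared events may follow. Each $d_k$ with $k\in Q$ reaches $d_1$ just before the $k$th digit of $B$. It disappears if $k\in B$, and it becomes $\mathit{err}$ otherwise. The final estimate is thus harmless exactly when $Q\subseteq B$.

Since $|A|=|B|$ and $|P|=|Q|$, the inclusions $A\subseteq P$ and $Q\subseteq B$ hold together if and only if $(A,B)=(P,Q)$. So a word of $\mathcal C^*$ is in the language of the checker exactly when it uses a codeword outside $F$. ∎

### D. Local Systems with Few Events

The preceding constructions use exponentially many private events. With a fixed number of events, the certificate size is smaller, but it is still superexponential in $q$.

**Theorem 6.** Fix $a\ge2$ and $e\ge4$. If Definition 3 is restricted to deterministic local DESs with at most $e$ events each, its value is $s\cdot2^{\Theta(q\log q)}$. The lower bound holds even when all events are observable.

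*Proof.* A leak language of such a DES is determined by the initial set, the target state, and at most $e$ partial functions on $[q]$. Each function is labeled as a particular shared event, a private observable event, or a private unobservable event. So there are $2^{O(q\log q)}$ leak languages, and Lemma 2 gives the upper bound.

For the lower bound, apply Lemma 6 to the classes
$$\mathcal C_j=\{\alpha^j\beta\alpha^k\beta\mid k\in[m]\},\qquad j\in[m].$$
The transversals correspond to the $m^m$ functions $f:[m]\to[m]$. Each required language has a complete deterministic automaton with $O(m)$ states.

- For $\mathcal C^*$, count the current block of $\alpha$'s and the parity of the number of $\beta$'s.
- For the second kind, follow the prefix tree of the two codewords. Keep also the parity of the number of $\beta$'s, to locate the ends of codewords, and two bits recording which of the two have occurred.
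- For $K_F$, count up to $j$, jump on $\beta$ to a countdown from $f(j)$, and compare it with $k$. Enter an accepting sink if $k\ne f(j)$, and restart otherwise.

A complete deterministic automaton is a checker whose harmless states are its accepting states. Lemma 4, with $m=\Theta(q)$, gives a system whose only certificate has at least $s\,m^m$ components. Each component has the four observable events $\alpha$, $\beta$, $\mathit{stop}$ and $\mathit{park}$. ∎

## VI. Conclusions

We bounded the number of local DESs that must be composed to certify the CSO or ISO of a distributed DES with observable shared events. For $s$ secret states, the worst-case number is exactly $s$ when no events are shared. With a fixed positive number of shared events and unrestricted private events, it remains linear in $s$ but becomes doubly exponential in the number of local states.

Our bounds match up to a constant factor in the exponent, with one exception. For deterministic local DESs with unrestricted private events and a fixed $a\ge2$, the exponent lies between $\Omega(4^q/q)$ and $O(4^q/\sqrt q)$. Its exact order remains open.
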